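# Dimension-Free Non-Asymptotic Rates of Standard Value Iteration for Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard Value Iteration (VI) has been known since the 1970s to converge on aperiodic average-reward MDPs, but the classical theorem gives no rate. Recent non-asymptotic bounds on the Bellman error for multichain MDPs modify the algorithm by relaxation or anchoring. We analyze the unmodified algorithm. Let $\tau$ be the first time at which, under every deterministic stationary policy, the laws of two consecutive states are within total variation distance $1/2$. We prove that the Bellman error after $k$ iterations is $\widetilde{\mathcal O}(\sqrt{\tau/k}+\tau^2/k)\,\|V^0-h^\star\|_\infty$ on every multichain MDP, with no dependence on the number of states, on gaps, or on mixing. A lower bound shows that both terms are necessary. If every stationary policy mixes in $t_{\rm mix}$ steps, we show that the worst-case halving time of standard VI is $\Theta(t_{\rm mix}^2)$.

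## 1 Introduction

The iteration $V^{k+1}=TV^k$ is the basic algorithm of dynamic programming. Its iterates are also the optimal finite-horizon values, and its greedy policies are the rolling-horizon controllers. Its Bellman error therefore measures how long a planning horizon must be to stand in for the average-reward criterion. This error tends to zero under an aperiodicity assumption. Lee & Ryu (2025) pointed out that this classical result has no quantitative form, and they obtained rates for relaxed and anchored versions of VI.

We give a rate for standard VI itself under the classical assumption. The difficulty is that the assumption concerns powers of a single transition matrix, whereas VI multiplies the matrices of changing greedy policies. Such products can stay periodic forever, even if every stationary policy mixes rapidly. We show that switching can slow VI down only by an amount polynomial in the aperiodicity time, and we determine that amount up to a logarithmic factor.

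| Work | Method | Setting | Bellman error |
|---|---|---|---|
| Schweitzer & Federgruen (1977; 1979) | standard | aperiodic multichain | asymptotic only |
| Lee & Ryu (2025) | relaxed, anchored | multichain | $k^{-1/2}$, $k^{-1}$, gap-dependent |
| Zurek & Chen (2025) | shifted anchored | multichain | $k^{-1}$ |
| Zurek & Chen (2026) | relaxed, restarted anchored | uniformly mixing | $e^{-ck/t_{\rm mix}^2}$, $e^{-ck/t_{\rm mix}}$ |
| **Theorems 1, 3** | **standard** | aperiodic multichain | $\widetilde\Theta(\min\{1,\sqrt{\tau/k}+\tau^2/k\})$ |
| **Theorems 2, 4** | **standard** | uniformly mixing | halving time $\Theta(t_{\rm mix}^2)$ |

*Table 1: Comparison with earlier convergence results.*

### 1.1 Notation and preliminaries

**MDPs and Value Iteration.** An MDP $(\mathcal S,\mathcal A,P,r)$ has finite state and action spaces. A *policy* is deterministic and stationary unless we call it time-dependent. A policy $\pi$ has transition matrix $\mathcal P^\pi$ and average reward $g^\pi$. We write
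$$P_{s,a}V=\sum_{s'}P(s'\mid s,a)V(s'),\qquad TV(s)=\max_a\{r(s,a)+P_{s,a}V\}.$$
*Standard VI* is $V^{k+1}=TV^k$, and $\pi_k$ denotes a policy attaining the maximum in $TV^k$.

For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row. For a vector, $\|V\|_{\rm sp}=\max V-\min V$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

**Modified Bellman equations.** Define the gaps
$$\Delta_g(s,a)=g^\star(s)-P_{s,a}g^\star,\qquad \Delta_h(s,a)=g^\star(s)+h^\star(s)-r(s,a)-P_{s,a}h^\star .$$
The pair $(g^\star,h^\star)$ *solves the modified Bellman equations* if both gaps are nonnegative and some policy $\pi^\star$ makes both vanish at every state. Every multichain (that is, general) MDP has a solution, and $g^\star$ is the optimal average reward (Puterman, 1994, Section 9.1). We fix a solution and put
$$R=\|V^0-h^\star\|_\infty .$$
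We let $\epsilon$ be the smallest positive value of $\Delta_g$. If there is none, as in weakly communicating MDPs, we set $\epsilon=\infty$.

**Aperiodicity time.** The *aperiodicity time* of the MDP is
$$\tau=\min\big\{t\ge1:\ \|(\mathcal P^\pi)^t-(\mathcal P^\pi)^{t-1}\|_\infty\le1\ \text{ for every policy }\pi\big\}.$$
The norm here is nonincreasing in $t$. It tends to $0$ if all recurrent classes of $\pi$ are aperiodic, and it equals $2$ otherwise. Thus $\tau<\infty$ exactly when every policy is aperiodic.

For $\eta\in(0,\infty]$, we define $\tau_\eta$ in the same way, using only the policies all of whose actions satisfy $\Delta_g+\Delta_h<\eta$. In particular, $\tau_\eta\le\tau_\infty=\tau$.

**Mixing time.** Let $t_{\rm mix}$ be the least $t\geq 1$ such that, for every policy $\pi$, any two rows of $(\mathcal P^\pi)^t$ are within $\ell_1$-distance $1$. This agrees with the usual uniform mixing time up to a factor of $2$.

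We have $\tau\le t_{\rm mix}+1$, but $\tau$ can be much smaller. For example, if every action has self-loop probability at least $\theta$, then $\tau\le\lceil1/\theta\rceil$ by Proposition 1, while $t_{\rm mix}$ may be infinite.

### 1.2 Prior works

**Convergence of standard VI.** Schweitzer & Federgruen (1977) characterized when undiscounted VI converges. Schweitzer & Federgruen (1979) showed that convergence, when it occurs, is eventually geometric, and Lins (2022) extended this to piecewise affine nonexpansive maps. These statements are asymptotic. Global rates are available when a power of $T$ contracts the span seminorm (Federgruen et al., 1978). This property is usually verified through conditions on products of transition matrices, and it fails when the MDP has two disjoint closed sets of states.

**Relaxed and anchored VI.** Averaged iterations of nonexpansive maps have residual $\mathcal O(1/\sqrt k)$ (Baillon & Bruck, 1996; Cominetti et al., 2014). For multichain MDPs, Lee & Ryu (2025) proved the rate $\mathcal O(1/\sqrt{k-K})$ for relaxed VI and an $\mathcal O(1/k)$ rate for anchored VI. Both hold after a burn-in $K$ proportional to $1/\epsilon$. Zurek & Chen (2025) obtained a gap-free $\mathcal O(1/k)$ rate with a shifted anchored method. Zurek & Chen (2026) proved geometric rates for relaxed VI and restarted anchored VI under a sharpness condition implied by uniform mixing. These analyses rely on the averaging or the anchor built into the algorithm.

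**Zero–two laws.** For a single Markov operator, $\|P^{t+1}-P^t\|$ either equals $2$ for all $t$ or tends to $0$ (Ornstein & Sucheston, 1970; Foguel, 1976). Theorem 1 is a quantitative nonlinear counterpart. Its proof also uses telescoping of conditional variances along a trajectory, a device familiar from sample complexity analysis (Azar et al., 2013).

### 1.3 Contribution

**Non-asymptotic rates.** Theorem 1 bounds the Bellman and policy errors of standard VI on multichain MDPs. It covers the classical aperiodicity hypothesis, and its bound on the Bellman error is gap-free when all policies are aperiodic. Theorem 2 gives a geometric rate assuming only that stationary policies mix. Neither bound depends on $|\mathcal S|$ or $|\mathcal A|$.

**Complexity lower bounds.** Theorem 3 matches the gap-free bound up to a constant when $k\le\tau^2$ or $k\ge\tau^3\log^4(2\tau)$, and up to a squared logarithm in between. Theorem 4 shows that the halving time in Theorem 2 is of optimal order.

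## 2 Performance measures

Following Lee & Ryu (2025), we measure progress by the *Bellman error* $\|TV^k-V^k-g^\star\|_\infty$ and the *policy error* $\|g^\star-g^{\pi_k}\|_\infty$.

**Fact 1** (Lee & Ryu, 2025, Proposition 6)**.** *If $\mathcal P^{\pi_k}g^\star=g^\star$, then the policy error is at most the Bellman error.*

The next statement is the one we make quantitative.

**Fact 2** (Classical; Puterman, 1994, Theorem 9.4.5)**.** *If every average-optimal policy is aperiodic, then the Bellman error of standard VI tends to zero.*

With a single action, the Bellman error is $\|P^k(P-I)(V^0-h^\star)\|_\infty$, and the zero–two law gives a rate. Proposition 2 recalls the argument.

**Fact 3** (Classical)**.** *If $|\mathcal A|=1$ and $k\ge\tau$, then the Bellman error of standard VI is at most $3R/\sqrt{\lfloor k/\tau\rfloor}$.*

## 3 Standard Value Iteration for aperiodic MDPs

Our main theorem is proved in Appendix B.

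**Theorem 1.** *Consider a multichain MDP, and let $\eta\in(0,\infty]$ satisfy $\tau_\eta<\infty$. For every $k\ge1$, standard VI satisfies*
$$\|TV^k-V^k-g^\star\|_\infty\le C\left(\sqrt{\frac{\tau_\eta}{k}}+\frac{\tau_\eta^2}{k}\log^2\Big(8+\frac{k}{\tau_\eta^2}\Big)+\frac{\tau_\eta R}{\eta k}\right)R .$$
*For $k>2R/\epsilon$, the policy error is at most the Bellman error.*

The choice $\eta=\infty$ removes all gaps from the bound.

**Corollary 1.** *If every policy is aperiodic, then for every $k\ge1$,*
$$\|TV^k-V^k-g^\star\|_\infty\le C\left(\sqrt{\frac{\tau}{k}}+\frac{\tau^2}{k}\log^2\Big(8+\frac{k}{\tau^2}\Big)\right)\|V^0-h^\star\|_\infty .$$

A small $\eta$ covers the hypothesis of Fact 2.

**Corollary 2.** *If every average-optimal policy is aperiodic, then Theorem 1 applies with $\eta$ equal to the smallest positive value of $\Delta_g+\Delta_h$, or with $\eta=\infty$ if there is none.*

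*Proof.* The policies that define $\tau_\eta$ have zero gaps, so they are average-optimal and hence aperiodic. There are finitely many of them, so $\tau_\eta<\infty$. ∎

The theorem also applies to two related iterations. Part (a) below removes the burn-in from the Bellman error bound of Lee & Ryu (2025, Theorem 1), at the price of a larger constant.

**Corollary 3.**

*(a) On every multichain MDP, the relaxed iteration $V^{k+1}=(V^k+TV^k)/2$ has Bellman error at most $CR/\sqrt k$ for all $k\ge1$.*

*(b) Suppose $\tau<\infty$. For every discount factor $\gamma\in(0,1)$, the residual $\|T_\gamma V^k-V^k\|_\infty$ of discounted VI obeys the bound of Corollary 1, with $h^\star$ replaced by the optimal discounted value $V_\gamma^\star$.*

*Proof.* (a) This is standard VI for the kernel $(I+P)/2$ and the reward $r/2$. That MDP has solution $(g^\star/2,h^\star)$ and aperiodicity time $1$, and its Bellman error is half the original one.

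(b) Add an absorbing state with zero reward and zero initial value, entered with probability $1-\gamma$ at each step. Then $(0,V^\star_\gamma)$ solves the modified Bellman equations. At $t=\max\{\tau,2\}$, the norm in the definition of the aperiodicity time is at most $\gamma^t+2(\gamma^{t-1}-\gamma^t)\le\gamma(2-\gamma)\le1$. ∎

**Idea of the proof.** Follow an optimal trajectory of the finite-horizon problem. Its actions would also be nearly optimal if the deadline were shifted: for each shift, their total expected loss is $\mathcal O(R)$. Adding these losses and the corresponding variances over a window of $2\tau$ deadlines gives a *time-independent* cost, which the trajectory keeps small.

The discounted MDP with this cost has a stationary optimal policy, so some stationary policy also keeps the cost small. Aperiodicity applies to that policy and shows that the values vary slowly with the deadline. A dyadic decomposition turns this averaged estimate into a bound at a single deadline.

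## 4 Standard Value Iteration for uniformly mixing MDPs

The same reduction to stationary policies gives a geometric rate under uniform mixing. The proof is in Appendix C.

**Theorem 2.** *Suppose $t_{\rm mix}<\infty$. For every $k\ge0$, standard VI satisfies*
$$\|g^\star-g^{\pi_k}\|_\infty\le\|TV^k-V^k-g^\star\|_\infty\le\|V^k-h^\star\|_{\rm sp}\le2e^{-ck/t_{\rm mix}^2}\,\|V^0-h^\star\|_{\rm sp}.$$

The iterates of Relative Value Iteration differ from $V^k$ by constant vectors, so they satisfy the same bounds.

## 5 Complexity lower bound

The following results concern standard VI and are proved in Appendix D. Both use zero rewards, so that $(g^\star,h^\star)=(0,0)$.

**Tightness under aperiodicity.**

**Theorem 3.** *For all integers $t,k\ge1$, there are a unichain MDP with $\tau\le t$ and a vector $V^0\ne h^\star$ such that*
$$\|TV^k-V^k-g^\star\|_\infty\ge c\min\left\{1,\ \sqrt{\frac tk}+\frac{t^2}{k}\right\}\|V^0-h^\star\|_\infty .$$

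**Tightness under uniform mixing.**

**Theorem 4.** *For every sufficiently large $t$, there are an MDP with $t_{\rm mix}\le t$ and a vector $V^0$ with $\|V^0-h^\star\|_{\rm sp}=1$ such that $\|TV^k-V^k-g^\star\|_\infty\ge1/2$ for all $k\le ct^2$.*

**Discussion.** Up to logarithms, the worst-case Bellman error has three regimes:

- order $R$ for $k\le\tau^2$;
- order $R\tau^2/k$ for $\tau^2\le k\le\tau^3$;
- order $R\sqrt{\tau/k}$ for $k\ge\tau^3$.

By Fact 3, any excess over $R\sqrt{\tau/k}$ is caused by the maximization over actions. In our examples, a random delay precedes each decision. A time-dependent policy can infer the delay from the time of arrival and cancel it, while a stationary policy cannot.

## 6 Conclusion

We gave a dimension-free rate for standard VI under the classical aperiodicity assumption. We also determined its worst-case dependence on the aperiodicity time, up to a logarithmic factor, and the order of its halving time under uniform mixing. Anchoring remains faster in the worst case, and our lower bounds show that this advantage persists on aperiodic and on uniformly mixing MDPs.

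We do not know whether the squared logarithm in Theorem 1 is necessary. We have also not determined the optimal dependence on $\eta$ when only near-optimal policies are aperiodic.

## A Preliminaries

We write $(S_u,A_u)_{u\ge0}$ for the state–action process, and $\mathbb E_s^\pi$ for expectation under $\pi$ with $S_0=s$.

**Proposition 1.** *If $P=\theta I+(1-\theta)Q$ with $Q$ stochastic and $0<\theta<1$, then $\|P^t-P^{t-1}\|_\infty\le\sqrt{(1-\theta)/(t\theta)}$.*

*Proof.* Let $B_t$ be binomial with parameters $(t,\theta)$. Then $P^t=\mathbb E\,Q^{t-B_t}$ and $P^{t-1}=\mathbb E\,Q^{t-(1+B_{t-1})}$. The law of $1+B_{t-1}$ has density $i\mapsto i/(t\theta)$ with respect to the law of $B_t$. So the norm is at most $\mathbb E|B_t/(t\theta)-1|$, and Cauchy–Schwarz gives the claim. ∎

**Proposition 2** (after Foguel, 1976)**.** *Let $P$ and $Q$ be commuting stochastic matrices on a countable set, with $\|QP-Q\|_\infty\le1$. Then $\|(QP)^n(I-P)\|_\infty\le3/\sqrt n$ for $n\ge1$.*

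*Proof.* The rows of the entrywise minimum $Q\wedge QP$ have mass at least $1/2$. Choose $0\le F\le Q\wedge QP$ with row sums $1/2$, and let $\Lambda=(I+P)/2$. Since $QP\ge F$ and $QP\ge FP$, we can write $QP=F\Lambda+F'$, where $F'\ge0$ has row sums $1/2$.

Because $QP$ commutes with $\Lambda$, induction gives $(QP)^n=\sum_iF_{n,i}\Lambda^i$, where $F_{n,i}\ge0$ has row sums $\binom ni2^{-n}$. Moreover,
$$\|\Lambda^i(I-P)\|_\infty\le2\max_l\binom il2^{-i}\le\frac2{\sqrt{i+1}}.$$
The claim follows from Jensen's inequality and $\sum_i\binom ni2^{-n}/(i+1)\le2/(n+1)$. ∎

Fact 3 is the case $Q=P^{\tau-1}$.

**Proposition 3.** *Let $H\ge1$ be an integer, $\beta=1-1/(2H)$, and $\varphi:\mathcal S\times\mathcal A\to[0,\infty)$. There is a policy $\pi$ such that, for every state $s$ and every time-dependent policy $\sigma$,*
$$\mathbb E_s^\pi\sum_{u<H}\varphi(S_u,A_u)\le2\,\mathbb E_s^\sigma\sum_{u\ge0}\beta^u\varphi(S_u,A_u).$$

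*Proof.* Some deterministic stationary policy minimizes the $\beta$-discounted cost among all time-dependent policies (Puterman, 1994, Theorem 6.2.10). Also, $\beta^u\ge1/2$ for $u<H$. ∎

## B Omitted proofs in Section 3

### B.1 The greedy trajectory

Put $W_t=V^t-tg^\star-h^\star$ and $\kappa_t=\Delta_h+t\Delta_g\ge0$. Substituting in $V^{t+1}=TV^t$ gives
$$W_{t+1}(s)=\max_a\{P_{s,a}W_t-\kappa_t(s,a)\},\tag{1}$$
and $\pi_t(s)$ attains the maximum. Since $\kappa_t\ge0$ vanishes along $\pi^\star$,
$$\min W_t\le \mathcal P^{\pi^\star}W_t\le W_{t+1}\le\max W_t.\tag{2}$$
Hence $\|W_t\|_\infty\le R$. In this subsection we assume $R\le1$. Define
$$D_t=W_{t+1}-W_t=TV^t-V^t-g^\star,\qquad d_t(s,a)=W_{t+1}(s)-P_{s,a}W_t .$$
By (1), $d_t\ge-\kappa_t$, with equality at $a=\pi_t(s)$. In particular,
$$|d_t|\le d_t+2\kappa_t.\tag{3}$$

Fix a state $s_0$ and integers $H\ge1$, $K\ge8H^2$ and $N\ge3K$. The *greedy trajectory* is indexed by decreasing time. Set $X_N=s_0$. For each integer $i<N$, let $Z_i=(X_{i+1},a_i)$ and draw $X_i$ from $P(\cdot\mid Z_i)$, where
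$$a_i=\pi_i(X_{i+1})\ \text{ if } i\ge K,\qquad a_i=\pi^\star(X_{i+1})\ \text{ if } i<K .$$

**Lemma 1.**

*(a) We have $\sum_{i=K}^{N-1}\mathbb E\,\kappa_i(Z_i)\le2$. Also, $\mathbb E\,W_j(X_j)\ge W_N(s_0)$ for $K\le j\le N$.*

*(b) If $I\subset[K,N)$ is an integer interval and $\ell$ is an integer with $I+\ell\subset[0,4K]$, then $\sum_{i\in I}\mathbb E|d_{i+\ell}(Z_i)|\le18$.*

*Proof.* The identity
$$\mathbb E\,d_{i+\ell}(Z_i)=\mathbb E\,W_{i+1+\ell}(X_{i+1})-\mathbb E\,W_{i+\ell}(X_i)$$
telescopes in $i$. For $\ell=0$ it gives $\sum_{i=j}^{N-1}\mathbb E\,\kappa_i(Z_i)=\mathbb E\,W_j(X_j)-W_N(s_0)$, which proves (a).

In (b), it gives $\sum_{i\in I}\mathbb E\,d_{i+\ell}(Z_i)\le2$. Since $i+\ell\le4K\le4i$, we also have $\kappa_{i+\ell}\le4\kappa_i$. By (3) and (a), the sum in (b) is at most $2+2\cdot4\cdot2=18$. ∎

From now on, $j$ is uniform on $\{2K+1,\dots,3K\}$ and independent of the trajectory, and expectations include $j$. With $\beta=1-1/(2H)$, define
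$$U[\varphi]=\mathbb E\Big[\sum_{u\ge0}\beta^u\varphi(Z_{j-1-u})\ \Big|\ j,X_j\Big].$$
The function $\varphi\geq0$ may depend on $(j,X_j)$. Given $(j,X_j)$, the rest of the trajectory follows a time-dependent policy. So Proposition 3 provides a policy $\pi$, depending on $(j,X_j)$, with
$$\mathbb E^\pi_{X_j}\sum_{u<H}\varphi(S_u,A_u)\le2U[\varphi].\tag{4}$$

**Lemma 2.** *Let $J=\{2K-H,\dots,3K+H\}$, and let $e_t:\mathcal S\times\mathcal A\to[0,\bar e]$ for $t\in J$. Suppose that $\sum_{i\in I}\mathbb E\,e_{i+\ell}(Z_i)\le\Theta$ whenever $I\subset[K,3K)$ is an integer interval with $I+\ell\subset J$. Then $\Phi_j=\sum_{t=j-H}^{j+H-1}e_t$ satisfies*
$$\mathbb E\,U[\Phi_j]\le4H^2(\Theta+\bar e)/K .$$

*Proof.* Fix an offset $o\in[-H,H)$. If $u<K$, then as $j$ varies, $i=j-1-u$ ranges over an interval in $[K,3K)$, and $j+o-i$ is constant. Thus $\mathbb E\,e_{j+o}(Z_{j-1-u})\le\Theta/K$. If $u\ge K$, this expectation is at most $\bar e$.

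Summing over $o$ and $u$ gives $\mathbb E\,U[\Phi_j]\le4H^2(\Theta/K+\beta^K\bar e)$. Finally, $\beta^K\le e^{-K/(2H)}\le8H^2/K^2\le1/K$. ∎

### B.2 Regularity in the deadline

Theorem 1 is immediate if $R=0$. Otherwise, divide $r,V^0,g^\star,h^\star$ and $\eta$ by $R$, so that $R=1$. For the rest of Appendix B, set
$$H=\tau_\eta,\qquad v_n=\sup_{t\ge n}\|D_t\|_\infty\le2 .$$
Fix $k\ge32H^2$ and a state $s_0$. Let $K=\lfloor k/4\rfloor$, so that $K\ge\max\{8H^2,k/5\}$. We use the greedy trajectory from $s_0$ with the following choices:

- if $D_k(s_0)\ge0$, take $N=k+1$ and $j'=j-1$;
- if $D_k(s_0)<0$, take $N=k$ and $j'=j$.

The first step is to show that the Bellman error persists along the trajectory.

**Lemma 3.** $|D_k(s_0)|\le\mathbb E|D_{j'}(X_j)|+2/K$.

*Proof.* Let $K\le i<N$. Equation (1) holds with equality for the pair $Z_i$ at time $i$. Using the same action at times $i-1$ and $i+1$ gives, respectively,
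$$D_i(X_{i+1})\le P_{Z_i}D_{i-1},\qquad D_{i+1}(X_{i+1})\ge P_{Z_i}D_i-\Delta_g(Z_i).$$
If $D_k(s_0)\geq0$, iterating the first inequality gives $D_k(s_0)\le\mathbb E\,D_{j-1}(X_j)$.

Otherwise, iterate the second inequality. Since $\Delta_g\le\kappa_i/K$, Lemma 1(a) gives $D_k(s_0)\ge\mathbb E\,D_j(X_j)-2/K$. ∎

Let $\chi(s,a)$ be the indicator that $\Delta_g(s,a)+\Delta_h(s,a)\ge\eta$, and define the event
$$G=\{U[\chi]\le1/32\}.$$
We have $\chi\le\kappa_i/\eta$ for $i\ge K$, and $\chi(Z_i)=0$ for $i<K$. Lemma 1(a) therefore gives $\mathbb E\,U[\chi]\le(2H/K)(2/\eta)$. By Markov's inequality,
$$\mathbb P(G^c)\le\frac{128H}{\eta K}.\tag{5}$$

The next lemma is the only place where aperiodicity is used.

**Lemma 4.** *Consider either of the following choices:*

- *$y_t=W_t$ and $B=1$;*
- *$y_t=W_{t+w}-W_t$ and $B=\min\{2,wv_K\}$, where $1\le w\le H$.*

*Let $q_j(s)=\sum_{t=j-1}^{j+H-1}\big(y_{t+1}(s)-y_t(s)\big)^2$. Then*
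$$\mathbb E\big[q_j(X_j)\mathbf 1_G\big]\le CBH^2/K .$$

*Proof.* In both cases, $\|y_t\|_\infty\le B\le 2$ for $t\ge K$.

*Step 1: a cost that is small along the greedy trajectory.* Define
$$\delta_t(s,a)=y_{t+1}(s)-P_{s,a}y_t,\qquad e_t(s,a)=P_{s,a}(y_t^2)-y_{t+1}(s)^2+2B|\delta_t(s,a)| .$$
For every $\alpha\in[-B,B]$,
$$P_{s,a}\big[(y_t-\alpha)^2\big]-(y_{t+1}(s)-\alpha)^2=P_{s,a}(y_t^2)-y_{t+1}(s)^2+2\alpha\delta_t(s,a)\le e_t(s,a).\tag{6}$$
Taking $\alpha=y_{t+1}(s)$ shows that $e_t\ge0$. Also, $e_t\le5B^2\le10B$.

The function $\delta_t$ is either $d_t$ or $d_{t+w}-d_t$, and $t+w\le4K$ for $t\in J$. In $\sum_{i\in I}\mathbb E\,e_{i+\ell}(Z_i)$, the squared terms telescope, and Lemma 1(b) bounds the remaining terms. The sum is therefore at most $B^2+72B\le74B$. By Lemma 2,
$$\mathbb E\,U[\Phi_j]\le CBH^2/K.\tag{7}$$

*Step 2: an inequality for every stationary policy.* Fix $j$, a state $s$ and a policy $\pi$. We claim that
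$$q_j(s)\le\mathbb E_s^\pi\sum_{u<H}\big(16\,\Phi_j+8\,q_j(s)\,\chi\big)(S_u,A_u).\tag{8}$$
Let $b=\mathbb E_s^\pi\sum_{u<H}\chi(S_u,A_u)$. The claim is immediate if $b\ge1/8$, so assume $b<1/8$.

Replace $\pi$ by $\pi^\star$ at the states where $\pi$ uses an action with $\chi=1$. This changes the law of $(S_0,\dots,S_H)$ by at most $b$ in total variation. The new policy is one of those defining $\tau_\eta=H$. Hence, under $\pi$, the laws $p$ of $S_H$ and $p'$ of $S_{H-1}$ satisfy
$$\sum_x\min\{p(x),p'(x)\}\ge\tfrac12-2b\ge\tfrac14 .$$

Fix $t\in[j-1,j+H-1]$ and put $f=y_{t+1-H}$. For every state $x$,
$$(y_{t+1}(s)-y_t(s))^2\le2(f(x)-y_{t+1}(s))^2+2(f(x)-y_t(s))^2 .$$
Multiplying by $\min\{p(x),p'(x)\}$ and summing over $x$ gives
$$(y_{t+1}(s)-y_t(s))^2\le8\,\mathbb E_s^\pi\big(f(S_H)-y_{t+1}(s)\big)^2+8\,\mathbb E_s^\pi\big(f(S_{H-1})-y_t(s)\big)^2 .$$
Now telescope (6) along $\pi$, using $\alpha=y_{t+1}(s)$ for the first term and $\alpha=y_t(s)$ for the second. The right side is at most
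$$8\,\mathbb E_s^\pi\sum_{u<H}e_{t-u}(S_u,A_u)+8\,\mathbb E_s^\pi\sum_{u<H-1}e_{t-1-u}(S_u,A_u).$$
All indices of $e$ here lie in $[j-H,j+H-1]$. Since $e_t\ge0$, summing over $t$ proves (8).

*Step 3: transfer to the greedy trajectory.* Apply (4) to $\varphi=16\Phi_j+8q_j(X_j)\chi$. Since (8) holds for every policy,
$$q_j(X_j)\le32\,U[\Phi_j]+16\,q_j(X_j)\,U[\chi].$$
On $G$, this gives $q_j(X_j)\le64\,U[\Phi_j]$. The lemma follows from (7). ∎

### B.3 Proof of Theorem 1

Let $\lambda=H^2/K\le1/8$, and consider the window averages
$$m_w=\frac1w\sum_{i=0}^{w-1}D_{j'+i}(X_j).$$
Lemma 3 reduces the problem to bounding $\mathbb E|m_1|$.

For $1\le w\le H$,
$$m_{2w}-m_w=\frac1{2w}\sum_{i=0}^{w-1}\big(D_{j'+i+w}-D_{j'+i}\big)(X_j).$$
The summands are increments of $y_t=W_{t+w}-W_t$. By Cauchy–Schwarz, $(m_{2w}-m_w)^2\le q_j(X_j)/(4w)$ for this choice of $y$. Since $B\le wv_K$, Lemma 4 gives a bound that is independent of $w$:
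$$\mathbb E\big[|m_{2w}-m_w|\mathbf 1_G\big]\le C\sqrt{\lambda v_K}.\tag{9}$$

Let $w^\ast$ be the largest power of two not exceeding $\min\{H,1/\lambda\}$. There are two cases.

- If $H\le1/\lambda$, then $w^\ast\ge H/2$. Cauchy–Schwarz and Lemma 4 with $y_t=W_t$ give $\mathbb E[|m_{w^\ast}|\mathbf 1_G]\le C\sqrt{\lambda/w^\ast}\le C\sqrt{H/K}$.
- If $H>1/\lambda$, then the sum defining $m_{w^\ast}$ telescopes to give $|m_{w^\ast}|\le2/w^\ast\le4\lambda$.

Sum (9) over the at most $\log_2(1/\lambda)$ powers of two below $w^\ast$. On $G^c$, use $|m_1|\le2$ and (5). Together with Lemma 3, this yields
$$|D_k(s_0)|\le C\left(\sqrt{\lambda v_K}\,\log\frac1\lambda+\lambda+\sqrt{\frac HK}+\frac H{\eta K}\right).$$

Define
$$F(k)=\sqrt{\frac Hk}+\frac{H^2}k\log^2\Big(8+\frac k{H^2}\Big)+\frac H{\eta k}.$$
By the AM–GM inequality and $K\ge k/5$, there is a universal constant $C_0$ such that
$$\|D_k\|_\infty\le\tfrac1{10}v_{\lfloor k/4\rfloor}+C_0F(k)\qquad(k\ge32H^2).$$
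The function $F$ is nonincreasing, because $\log 8>2$. So the right side is nonincreasing in $k$, and the same inequality holds with $v_k$ on the left.

Since $kF(k)$ is nondecreasing, we have $F(\lfloor k/4\rfloor)\le5F(k)$ in this range. For $1\le k<32H^2$, we have $v_k\le2\le64F(k)$. Induction on $k$ now gives $v_k\le\max\{64,2C_0\}F(k)$ for all $k\ge1$. Undoing the normalization proves the bound on the Bellman error.

Finally, a greedy action at time $k$ satisfies $k\Delta_g\le\kappa_k=-d_k\le2R$. If $k>2R/\epsilon$, this forces $\Delta_g=0$, and Fact 1 applies. ∎

## C Omitted proofs in Section 4

### C.1 Proof of Theorem 2

Write $m=t_{\rm mix}$. The MDP is unichain, so $g^\star$ is constant, $\Delta_g=0$, and (1) is time-homogeneous. The first two inequalities of the theorem follow from Fact 1 and (2).

Set $H=6m$, $K=12000H^2$ and $N=3K$. It suffices to show that $\|W_N\|_{\rm sp}\le\frac78\|W_0\|_{\rm sp}$, since this estimate can be iterated. After shifting $h^\star$ by a constant and rescaling, we may assume that $\min W_0=0$ and $\max W_0=1$. If $\max W_N\le7/8$, we are done. Otherwise, start the greedy trajectory at a state $s_0$ with $W_N(s_0)>7/8$. We will show that $\min W_N\ge1/8$.

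*Step 1: a stationary policy with high value and low cost.* Let $\bar\Delta=\min\{\Delta_h,1\}$ and $e_t=|d_t|+\bar\Delta$. By Lemma 1, the hypotheses of Lemma 2 hold with $\Theta=20$ and $\bar e=2$. Markov's inequality gives
$$\mathbb P\big(2U[\Phi_j]>1/32\big)\le64\cdot88H^2/K<1/2 .$$
By Lemma 1(a), $\mathbb E[1-W_j(X_j)]<1/8$, so $\mathbb P(W_j(X_j)<3/4)<1/2$. Using (4), we obtain a time $j$, a state $s$ and a policy $\pi$ such that
$$W_j(s)\ge\tfrac34,\qquad\mathbb E_s^\pi\sum_{u<H}\Phi_j(S_u,A_u)\le\tfrac1{32}.\tag{10}$$

*Step 2: a set on which the value is high for many deadlines.* Put $Q=\mathcal P^\pi$ and $f=W_{j-H}$. Then
$$W_j(s)-Q^Hf(s)=\mathbb E_s^\pi\sum_{u<H}d_{j-1-u}(S_u,A_u)\le\tfrac1{32}.$$
The matrix $Q^m$ contracts the span by a factor of at least $2$. So all entries of all vectors $Q^uf$ with $u\ge4m$ lie in one interval of length $1/16$. In particular, they all exceed $5/8$.

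Because $0\le W_t\le1$, equation (1) implies $W_{t+1}(x)\ge P_{x,a}W_t-\bar\Delta(x,a)$ for all $x$ and $a$. Define
$$\Gamma=\Big\{x:\ \mathbb E_x^\pi\sum_{u<5m}\bar\Delta(S_u,A_u)\le\tfrac18\Big\}.$$
Iterating the last inequality along $\pi$ gives
$$W_{j-H+u}(x)\ge\tfrac12\qquad(x\in\Gamma,\ 4m\le u\le5m).\tag{11}$$

*Step 3: every state reaches this set at no cost.* We have $\Phi_j\ge\bar\Delta$. By (10) and the strong Markov property, the chain of $\pi$ started at $s$ visits the complement of $\Gamma$ by time $m$ with probability at most $8/32=1/4$.

Let $\pi'$ equal $\pi$ on $\Gamma$ and $\pi^\star$ elsewhere. Then $(\mathcal P^{\pi'})^m(s,\Gamma)\ge3/4$. By the definition of $m$, it follows that $(\mathcal P^{\pi'})^m(x,\Gamma)\ge1/4$ for every $x$. Hence $\pi^\star$ reaches $\Gamma$ within $m$ steps, from every state, with probability at least $1/4$.

By (2), the process $W_{j-m-u}(S_u)$, $0\le u\le m$, is a nonnegative submartingale under $\pi^\star$. Stop it on entering $\Gamma$ and apply (11). This gives $W_{j-m}\ge1/8$ at every state, and (2) yields $\min W_N\ge1/8$. ∎

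## D Omitted proofs in Section 5

All rewards in this appendix are zero. The Bellman error is therefore $\|V^{k+1}-V^k\|_\infty$, which is nonincreasing in $k$.

### D.1 Two building blocks

**The ring.** The ring with parameters $n\ge3$ and $\theta\in(0,1)$ has state space $\mathbb Z/n\mathbb Z$. It holds with probability $\theta$ and otherwise moves from $x$ to $x+1$. With $\omega=e^{2\pi\mathrm i/n}$, the function $x\mapsto\omega^x$ is an eigenvector. Its eigenvalue $z$ satisfies
$$z=\theta+(1-\theta)\omega,\qquad|z|^2=1-\theta(1-\theta)|1-\omega|^2.\tag{12}$$

**The delay network.** Let $M=256$, let $m\geq 6M$ be a multiple of $4$, and put $L=8Mm$. The network has a root $o$ and one *hub* for each tuple
$$\mathbf x=(x_1,\dots,x_M),\qquad x_i\in\{3im+1,\dots,3im+m\}.$$
From the root, a tuple $\mathbf x$ and an index $i\in\{1,\dots,M\}$ are drawn uniformly and independently. The process then follows a deterministic path of $x_i$ steps to the hub $\mathbf x$. The hub does not record $i$. At the hub, action $a\in\{1,\dots,M\}$ leads back to the root along a deterministic path of $L-x_a$ steps. Actions have no effect at other states.

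A round trip takes $L+x_i-x_a$ steps. This equals $L$ if $a=i$, while
$$2m<|x_i-x_a|<L/2\qquad(a\ne i).\tag{13}$$
For $a\ne i$, the difference $x_i-x_a$ takes any given value modulo $L$ with probability at most $1/m$.

**Lemma 5.** *Under any policy, the law $\mu$ of the round-trip time is within $\ell_1$-distance $1$ of its translate by $h$, for every integer $h$ with $|h|\le m/4$.*

*Proof.* The policy chooses an action $a(\mathbf x)$ that does not depend on $i$. Let $Y=x_i-x_{a(\mathbf x)}$. Fix $E\subset\mathbb Z$, and for $i\neq a$ put
$$\xi_{i,a}=\mathbf 1_E(x_i-x_a)-\mathbf 1_E(x_i-x_a+h).$$
Given $x_a$, the variables $(\xi_{i,a})_{i\ne a}$ are independent, lie in $[-1,1]$, and have means at most $|h|/m\le1/4$. By Hoeffding's lemma, their conditionally centered sum is sub-Gaussian with variance proxy $M$. The expected maximum of $M$ such sums is at most $\sqrt{2M\log M}$. Therefore
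$$\mathbb P(Y\in E)-\mathbb P(Y+h\in E)\le\frac1M+\mathbb E\max_a\frac1M\sum_{i\ne a}\xi_{i,a}\le\frac1M+\frac14+\sqrt{\frac{2\log M}M}<\frac12 .$$
The $\ell_1$-distance is twice the supremum of the left side over $E$. ∎

### D.2 Proof of Theorem 3

**The term $\sqrt{t/k}$.** Take the ring with $\theta=1/(t+1)$ and $n=\max\{3,\lceil9\sqrt{k/t}\,\rceil\}$, and let $V^0(x)=\operatorname{Re}\omega^x$. Proposition 1 gives $\tau\le t$.

Since $4/n\le|1-\omega|\le2\pi/n$, equation (12) gives $|1-z|\ge2/n$ and $|z|^{2k}\ge1-40k/(tn^2)\ge1/2$. Hence
$$\|V^{k+1}-V^k\|_\infty\ge\tfrac12|1-z||z|^k\ge\frac1{2n}\ge c\min\{1,\sqrt{t/k}\}.$$
This proves the theorem when $t$ is bounded, and when $k\ge c_0t^3$ for any fixed $c_0>0$, because then $t^2/k\le C\sqrt{t/k}$. It remains to obtain the bound $c\min\{1,t^2/k\}$ for large $t$ and $k\le c_0t^3$.

**Construction for the term $t^2/k$.** Take the delay network with the largest admissible $m$ such that $4L\le t$. Put
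$$\alpha=\frac{2\pi}L,\quad\zeta=1-\cos\frac{\pi}{4M},\quad\delta=\frac{100}{L^2},\quad N=\max\Big\{m,\Big\lceil\frac kL\Big\rceil\Big\},\quad p=\frac1{2N},\quad v=\frac{p\zeta m}{4M}.$$
The number $\zeta$ is a universal constant. For large $t$ and small $c_0$, we have $N\le\zeta L^2/1600$, which means that $\delta\le p\zeta/8$.

Add a ring with $n=L-1$ states, and define its holding probability by
$$\frac\theta{1-\theta}=\frac{\sin(\alpha/(L-1))}{\sin\alpha}.$$
Then $1/L\le\theta\le2/L$, and $z=\rho e^{\mathrm i\alpha}$ for some $\rho\in(0,1)$. By (12), $1-\rho\le100/L^3$. In particular, $\rho^\ell\ge1/2$ for $\ell\le NL+1$.

Modify the root so that it moves to state $0$ of the ring with probability $p$ and otherwise starts a round trip. The ring is the only recurrent class under every policy, so the MDP is unichain. Let $V^0$ equal $v$ at the root, $\operatorname{Re}(z\omega^x)-1$ at ring state $x$, and $0$ elsewhere. Then $\|V^0\|_\infty\le2$.

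**The aperiodicity time.** Fix a policy with matrix $Q$, and consider the rows of $Q^\ell-Q^{\ell-1}$.

- For ring states and $\ell\ge L$, the rows have norm at most $1$ by Proposition 1.
- For the root and $\ell\ge2L$, condition on whether the first move enters the ring, and otherwise on the first round-trip time. The previous case and Lemma 5 with $h=1$ bound the norm by $p+(1-p)=1$.
- Every other state reaches the root deterministically within $2L$ steps.

Thus $\tau\le4L\le t$.

**The Bellman error.** Let $f(\ell)=V^\ell(o)$ for $\ell\geq0$, and set $f(\ell)=0$ for $\ell<0$. Writing $\ell_a=\ell-L-x_i+x_a$, we have $f(0)=v$ and
$$f(\ell)=-p(1-\rho^\ell\cos\alpha\ell)+(1-p)\,\mathbb E\max_af(\ell_a)\qquad(\ell\ge1).\tag{14}$$
We subtract the slowly varying baseline
$$b(\ell)=-\sum_{u\ge0}p(1-p)^u\big(1-\rho^{\max\{\ell-uL,0\}}\big).$$
This function is nonincreasing and $(1-\rho)$-Lipschitz, and it vanishes for $\ell\le0$. For $\ell\ge1$, it satisfies $b(\ell)=-p(1-\rho^\ell)+(1-p)b(\ell-L)$. Hence $\psi=f-b$ satisfies
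$$\psi(\ell)=-p\rho^\ell(1-\cos\alpha\ell)+(1-p)\,\mathbb E\max_a\big\{\psi(\ell_a)+b(\ell_a)-b(\ell-L)\big\}.\tag{15}$$
The difference $b(\ell_a)-b(\ell-L)$ is zero for $a=i$ and at most $\delta$ otherwise. Choosing $a=i$ at every multiple of $L$ gives
$$\psi(NL)\ge(1-p)^Nv\ge v/2 .$$

Call $\ell$ *near* if its distance to $L\mathbb Z$ is at most $m$, and *far* otherwise. We claim that
$$\psi(\ell)\le v\,\mathbf 1\{\ell\in L\mathbb Z\}+\delta\,\mathbf 1\{\ell\text{ is near}\}\qquad(\ell\le NL+1).\tag{16}$$
This is clear for $\ell\le0$. For $\ell\geq1$ we use induction and (15).

- Suppose $\ell$ is near. The action $a=i$ preserves the residue modulo $L$, so its term is at most the right side of (16). For $a\ne i$, (13) shows that $\ell_a$ is far, so its term is at most $\delta$.
- Suppose $\ell$ is far. Then $1-\cos\alpha\ell\ge\zeta$. The probability that some $\ell_a$ lies in $L\mathbb Z$ is at most $M/m$. Thus $\psi(\ell)\le-p\zeta/2+2\delta+vM/m\le0$.

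This proves (16). Since $b$ is nonincreasing and $\delta\le vM/(2m)\le v/4$,
$$f(NL)-f(NL+1)\ge\frac v2-\delta\ge\frac v4=\frac{\zeta m}{32MN}\ge c\min\Big\{1,\frac{t^2}k\Big\}.$$
As $k\le NL$, the Bellman error at iteration $k$ is at least this large. Taking the better of the two constructions proves the theorem. ∎

### D.3 Proof of Theorem 4

Use the delay network without the ring, and let $V^0$ be the indicator of the root.

**The mixing time.** Fix a policy. Apply Proposition 2 on $\mathbb Z$, with $Q$ the convolution by $\mu$ and $P$ the translation by $h$. By Lemma 5, the $n$-fold convolution $\mu^{\ast n}$ is within $\ell_1$-distance $3/\sqrt n$ of its translate by $h$ whenever $|h|\le m/4$. By the triangle inequality, the distance is at most $192M/\sqrt n$ whenever $|h|\le2L$.

Take $n=(192M)^2$. Any two initial states reach the root at deterministic times in $[0,2L]$. The times at which they complete $n$ further round trips therefore have laws within $\ell_1$-distance $1$. Both times are at most $2L(n+1)$. By the strong Markov property, $t_{\rm mix}\le2L(n+1)\le Cm$.

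**The Bellman error.** Equation (14) holds with $p=0$ and $f(0)=1$. Choosing $a=i$ shows that $f(\ell)=1$ at every nonnegative multiple $\ell$ of $L$.

If $\ell\notin L\mathbb Z$, then some $\ell_a$ lies in $L\mathbb Z$ with probability at most $M/m$, and every $\ell_a$ is at most $\ell-L/2$. Induction gives
$$f(\ell)\le\frac Mm\Big\lceil\frac{2\ell}L\Big\rceil\qquad(\ell>0,\ \ell\notin L\mathbb Z).$$
With $N=\lfloor m/(6M)\rfloor\geq1$, we obtain
$$f(NL)-f(NL+1)\ge1-(2N+1)M/m\ge1/2 .$$
So the Bellman error is at least $1/2$ for all $k\le NL$, and $NL\ge cm^2$. Taking $m$ to be a sufficiently small constant multiple of $t$ completes the proof. ∎
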